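\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\MLR}{\mathsf{MLR}}
\newcommand{\PCR}{\mathsf{PCR}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\KR}{\mathsf{KR}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{No oracle learns probability distributions\\ from computably random data in the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barmpalias and Stephan proved that, from Martin-L\"of random data, the computable
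probability measures can be identified in the limit with any high oracle, and partially
learned with no oracle. We show that neither result extends to partial computably random,
computably random or Schnorr random data. For these notions no function, computable or
not, is a partial learner, even for the measures that have the same Martin-L\"of random
reals as the uniform measure. Our construction also shows that the set of reals which are
computably (or Schnorr) random for some computable measure is
$\boldsymbol{\Sigma}^0_4$-complete, and that exactly three nested limits are needed to
find such a measure. For Kurtz randomness identification in the limit is again
impossible, while partial learning is possible with exactly the high oracles. Finally, we
construct two computable measures between which no learner can choose correctly from
Schnorr random data.
\end{abstract}

\section{Introduction}

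This article concerns the following question about statistical inference in the limit:
\begin{equation}\label{question}
\parbox{12.5cm}{An infinite stream of data is known to pass the randomness tests for some
computable probability measure. Can we find such a measure by reading the stream, and how
does the answer depend on the tests that are used?}
\end{equation}
Vit\'anyi and Chater \cite{VC} formulated this task in the framework of Gold \cite{Gold},
using Martin-L\"of tests, and solved it for uniformly computable classes of measures.
Bienvenu, Figueira, Monin and Shen \cite{BFMS} proved that no computable learner solves it
for all computable measures. Barmpalias and Stephan \cite{BS} (see also \cite{BFS}) showed
that the obstacle is a purely computational one:
\begin{itemize}
\item an oracle computes an explanatory learner for all computable measures if and only
if it is high, in analogy with a theorem of Adleman and Blum \cite{AB};
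\item no oracle is needed for partial learning, a weaker criterion due to Osherson, Stob
and Weinstein \cite{OSW}.
\end{itemize}

All of this work uses Martin-L\"of randomness. The standard weaker notions are partial
computable, computable, Schnorr and Kurtz randomness, which we recall in
Section~\ref{sec:rand}. For every computable measure $\mu$ the corresponding sets of
reals satisfy
\[
\MLR_\mu\subseteq\PCR_\mu\subseteq\CR_\mu\subseteq\SR_\mu\subseteq\KR_\mu .
\]
Computable randomness gives a particularly natural reading of \eqref{question}. Indeed,
$X\in\CR_\mu$ says that no computable measure beats $\mu$ on $X$ by an unbounded
likelihood ratio. The learner is then promised that the data have a best computable
model, and is asked to find one. We determine how far the two results of \cite{BS} extend
to each of these notions.

A \emph{learner} is an arbitrary function $\LL:2^{<\omega}\to\Nat$, not necessarily
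computable. Its outputs are read as indices in a standard numbering $(\mu_j)$ of the
partial computable measures.

\begin{defi}[Success from $\R$-data]
Let $\R,\R'$ be randomness notions and $\mu$ a computable measure. A learner $\LL$
succeeds on $\mu$ \emph{from $\R$-data with $\R'$-fit} if for each $X\in\R_\mu$ there is a
computable measure $\nu$ such that $X\in\R'_\nu$ and
\begin{itemize}
\item (EX-success) $\LL(X\restr n)$ converges to an index of $\nu$;
\item (BC-success) $\LL(X\restr n)$ is an index of $\nu$ for almost all $n$;
\item (partial success) exactly one number occurs infinitely often in the sequence
$\LL(X\restr n)$, and it is an index of $\nu$.
\end{itemize}
If the fit is not mentioned then $\R'=\R$.
\end{defi}

EX-success implies the other two, and success becomes easier if $\R$ is strengthened or
$\R'$ is weakened. Let $\lambda$ be the uniform measure and let
\[
\EE=\{\nu \mid \nu\text{ is a computable measure and }\MLR_\nu=\MLR_\lambda\}.
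\]
From Martin-L\"of random data this class is learned by the constant learner that always
names $\lambda$. Our main result is the following.

\begin{thm}\label{thm:main}
No learner partially succeeds on all measures in $\EE$ from $\PCR$-data with $\SR$-fit.
In particular, for $\R\in\{\PCR,\CR,\SR\}$, no oracle computes a learner which
EX-succeeds, or even partially succeeds, on all computable measures from $\R$-data.
\end{thm}

The learners of \cite{BS} still succeed almost surely. Theorem~\ref{thm:main} concerns
the requirement, which is part of the model, that the learner succeed on each individual
random stream. The obstacle is now topological, and the proof measures it exactly. The
reals that are Martin-L\"of random for some computable measure form an $F_\sigma$ set.
Hitchcock, Lutz and Terwijn \cite{HLT} showed that $\CR_\lambda$ and $\SR_\lambda$ are
properly $\Pi^0_3$. Quantifying over the measure adds a full level.

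\begin{thm}\label{thm:complete}
For $\R\in\{\PCR,\CR,\SR\}$, the set of reals that belong to $\R_\mu$ for some computable
measure $\mu$ is $\Sigma^0_4$, and it is complete for the Borel class
$\boldsymbol{\Sigma}^0_4$ under continuous reductions.
\end{thm}

Kurtz randomness behaves differently. The high oracles reappear, this time for partial
learning.

\begin{thm}\label{thm:kurtz}
\textup{(a)} No learner BC-succeeds on all computable continuous measures from
$\PCR$-data with $\KR$-fit.

\textup{(b)} An oracle computes a learner which partially succeeds on all computable
(continuous) measures from $\KR$-data if and only if it is high.
\end{thm}

So the oracles that learn all computable measures are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Randomness notion & EX-learning & Partial learning\\
\midrule
Martin-L\"of \cite{BS} & high & all\\
Partial computable, computable, Schnorr & none & none\\
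Kurtz & none & high\\
\bottomrule
\end{tabular}
\end{center}

The learner of Vit\'anyi and Chater for a uniformly computable class answers with members
of that class. This remains possible from computably random data, as we note in
Section~\ref{sec:end}. From Schnorr random data it can fail for a class of size two.

\begin{thm}\label{thm:two}
There are $\nu_0,\nu_1\in\EE$ such that no learner whose outputs are all indices of
$\nu_0$ or $\nu_1$ partially succeeds on both measures from $\SR$-data.
\end{thm}

The closest earlier examples are due to Bienvenu and Merkle \cite{BM}, who showed that
computable measures with the same Martin-L\"of random reals need not have the same
computably random or Schnorr random reals. Measures that react to a computably enumerable
event on the data appear there and in Porter \cite{Porter}. We also use two standard
methods from the separation of randomness notions (see \cite{Wang,NST} and
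\cite[Chapter~7]{Nies}): diagonalizing against a weighted sum of martingales, and letting
martingales win more slowly than any computable rate.

We prove Theorem~\ref{thm:kurtz} in Section~\ref{sec:back} and the other three theorems
in Section~\ref{sec:hard}.

\section{Background and the shorter proofs}\label{sec:back}

A \emph{real} is an element of $2^\omega$. We write $[x]$ for the set of reals that extend
the string $x$, and $\mu(x)$ for $\mu([x])$. We say that $\mu_e$ is \emph{total} if $e$ is
an index of a computable probability measure; this is a $\Pi^0_2$ property. We fix a
computable bijection $\pair{\cdot,\cdot}:\Nat^2\to\Nat$ with $\pair{m,n}\geq\max(m,n)$.
An oracle $A$ is high if every $\Pi^0_2$ set is $\Delta^0_2(A)$. By Martin \cite{Martin}
this holds if and only if $A$ computes a function that dominates all computable functions.

\subsection{Randomness notions for computable measures}\label{sec:rand}

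We use two facts about Martin-L\"of randomness for a computable measure $\mu$ (see
\cite{Nies,BM,Rute}). A member of $\MLR_\mu$ lies in only finitely many members of any
uniformly $\Sigma^0_1$ sequence of classes with summable $\mu$-measures. By the
Levin--Schnorr theorem, $X\in\MLR_\mu$ if and only if
$K(X\restr n)\geq-\log\mu(X\restr n)-O(1)$.

A \emph{predictor} is a partial computable function $\rho$ from strings to positive
rationals, with value $1$ on the empty string, such that whenever $\rho(x0)$ or
$\rho(x1)$ is defined, all three of $\rho(x),\rho(x0),\rho(x1)$ are defined and
$\rho(x)=\rho(x0)+\rho(x1)$. A \emph{clopen $\mu$-test} is a computable sequence $(V_n)$
of explicitly given clopen sets with $\mu(V_n)\leq 2^{-n}$.

\begin{defi}[The weaker randomness notions]
Let $\mu$ be a computable measure.
\begin{itemize}
\item $X\in\PCR_\mu$ if $\rho(X\restr n)=O(\mu(X\restr n))$ for every predictor $\rho$
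that is defined along $X$.
\item $X\in\CR_\mu$ if the same holds for every total predictor.
\item $X\in\SR_\mu$ if $X$ lies in only finitely many members of each clopen $\mu$-test.
\item $X\in\KR_\mu$ if $X$ lies in no $\mu$-null $\Pi^0_1$ class.
\end{itemize}
\end{defi}

These are the usual notions. By the standard rational approximation of martingales, every
computable finite measure is bounded by a constant multiple of a total predictor, so
$\CR_\mu$ is as in \cite[Definition~2.4]{Rute}. The definition of $\SR_\mu$ is the Solovay
test form \cite[Theorem~3.7]{Rute}, with the cylinders of a test grouped into finite
batches. Each of the four definitions says that, for every index, a $\Pi^0_2$ hypothesis
implies a $\Sigma^0_2$ conclusion. Hence
\begin{equation}\label{pi3}
\text{the relation `$\mu_e$ is total and $X\in\R_{\mu_e}$' is $\Pi^0_3$ for each of these
notions $\R$.}
\end{equation}

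\subsection{Martingales and blocks}

A \emph{martingale} is a total computable function $N$ from strings to non-negative
rationals with $2N(x)=N(x0)+N(x1)$. A \emph{partial martingale} is a function
$\rho/\lambda$, where $\rho$ is a predictor. Let $(M_e)$ list the partial martingales,
each one infinitely often. We call a measure \emph{exact} if it is a total predictor.

\begin{lem}[Savings]\label{lem:save}
If $\nu$ is exact and $X\notin\PCR_\nu$, then some predictor $\rho$ is defined along $X$
and satisfies $\lim_n\rho(X\restr n)/\nu(X\restr n)=\infty$.
\end{lem}
\begin{proof}
Take a predictor $\rho_0$ such that $D=\rho_0/\nu$ is defined and unbounded along $X$. On
the domain of $D$, let $D_i$ follow $D$ until it first reaches a value $\geq2^i$ and stay
constant afterwards. Put $\rho=\nu\cdot\sum_{i\geq1}2^{-i}D_i$. We have $D_i(x)=D(x)$ once
$2^i$ exceeds the values of $D$ on all prefixes of $x$, so $\rho$ is a predictor. Along
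$X$ each term $2^{-i}D_i$ is eventually at least $1$.
\end{proof}

A \emph{block of level $n$} is a string of length $2n+4$. A \emph{node of height $n$} is
a concatenation of blocks of levels $0,\dots,n-1$, and $X[n]$ is the node of height $n$
that is a prefix of $X$. Let $N$ be a martingale, $\sigma$ a node of height $n$ and $a$ a
block of level $n$. We say that
\begin{itemize}
\item $\sigma$ is \emph{safe} for $N$ if $N(\sigma)<1-2^{-n-1}$;
\item $a$ is \emph{cheap} for $N$ at $\sigma$ if $N(\sigma a)\leq N(\sigma)+2^{-n-2}$.
\end{itemize}
Appending a cheap block to a safe node gives a safe node.

\begin{lem}[Many cheap blocks]\label{lem:cheap}
Let $\sigma$ have height $n$, let $N(\sigma)\leq1$ and let $\xi$ be a finite measure with
$\xi(\sigma)>0$. At least $2^{n+1}$ blocks $a$ are cheap for $N$ at $\sigma$, and at least
$2^n$ of them satisfy $\xi(\sigma a)<2^{-n}\xi(\sigma)$.
\end{lem}
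\begin{proof}
Let $\epsilon=2^{-n-2}$. The proportion $q$ of blocks that are not cheap satisfies
$q\cdot(N(\sigma)+\epsilon)\leq N(\sigma)$, so $1-q\geq\epsilon/2$. This gives
$2^{2n+4}2^{-n-3}=2^{n+1}$ cheap blocks. At most $2^n$ blocks satisfy
$\xi(\sigma a)\geq2^{-n}\xi(\sigma)$.
\end{proof}

A \emph{tree above $\sigma$} is a non-empty set $T$ of nodes extending $\sigma$ which
contains every node $\eta$ such that $\sigma\preceq\eta\preceq\tau$ for some $\tau\in T$.

\begin{lem}[Completion]\label{lem:total}
If a partial martingale $M$ is defined on a co-c.e.\ tree $T$ above $\sigma$, then some
positive martingale agrees with $M$ on $T$.
\end{lem}
\begin{proof}
Let $T^*$ be the set of prefixes of members of $T$. A string longer than $\sigma$ is in
$T^*$ exactly when one of the finitely many shortest nodes extending it is in $T$. So
$T^*$ is co-c.e., and $M$ is defined on $T^*$. Start copying $M$ at the empty string.
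Having copied $M(x)$, wait until $M(x0)$ and $M(x1)$ converge, or both $x0$ and $x1$ are
seen to be outside $T^*$. One of these events must occur. In the first case copy the two
values, and in the second make the martingale constant above $x$.
\end{proof}

\subsection{Proof of the first clause of Theorem \ref{thm:kurtz}}

Suppose that $\LL$ is a learner as in clause (a). A \emph{condition} is a pair
$(\sigma,N)$ where $\sigma$ is a node of positive height which is safe for the martingale
$N$. Let $T(\sigma,N)$ be the computable tree above $\sigma$ of the nodes that can be
reached from $\sigma$ through safe nodes.

First assume that, for some condition, all $\LL(\tau)$ with $\tau\in T(\sigma,N)$ are
indices of one computable measure $\mu$. Let $\xi=\mu+\lambda$. By Lemma~\ref{lem:cheap},
at each safe node $\tau$ of height $n\geq1$ we can effectively select two cheap blocks $a$
with $\xi(\tau a)<2^{-n}\xi(\tau)$. The reals obtained from $\sigma$ by appending selected
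blocks form a $\mu$-null $\Pi^0_1$ class $\CC$. Choosing between the two blocks with a
fair coin defines a computable continuous measure $\nu$ with support $\CC$. Any
$X\in\MLR_\nu$ lies in $\CC$. So $X\notin\KR_\mu$, although $\LL$ names $\mu$ infinitely
often along $X$. This is a contradiction.

Hence for each condition there is $\tau\in T(\sigma,N)$ such that $\LL(\sigma)$ and
$\LL(\tau)$ are not indices of the same computable measure. We build a sequence of
conditions, starting with any one. At step $e$, given $(\sigma,N)$, take such a $\tau$ and
append a cheap block to obtain $\sigma'$. If $M_e$ is undefined at some
$\sigma''\in T(\sigma',N)$, pass to $(\sigma'',N)$. Otherwise Lemma~\ref{lem:total} gives
a martingale $M'$ that agrees with $M_e$ on $T(\sigma',N)$. Pass to
$(\sigma',N+\delta M')$, where $\delta>0$ is a rational so small that $\sigma'$ remains
safe.

Let $X$ be the union of these nodes. Each $M_e$ is either undefined somewhere along $X$ or
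bounded on the nodes $X[n]$, so $X\in\PCR_\lambda$ by Lemma~\ref{lem:save}. But the outputs
of $\LL$ along $X$ are not eventually indices of a single computable measure, which is
again a contradiction.

\subsection{Proof of the second clause of Theorem \ref{thm:kurtz} about partial learning}

Let $A$ be high and let $(Q_i)$ be an effective list of the $\Pi^0_1$ classes. The set $Z$
of pairs $(e,i)$ such that $\mu_e$ is total and $\mu_e(Q_i)=0$ is $\Pi^0_2$, so its
complement is $\Pi^0_2(A)$. Therefore the classes
\[
P_e=\{X\mid \mu_e\text{ is total and }\forall i\ ((e,i)\notin Z\text{ or }X\notin Q_i)\}
\]
are uniformly $\Pi^0_2(A)$. Note that $P_e=\KR_{\mu_e}$ if $\mu_e$ is total. Choose
uniformly $A$-computable sets $W_e$ such that $X\in P_e$ if and only if infinitely many
prefixes of $X$ are in $W_e$.

We now use the padding method of \cite{OSW,BS}. Let $\mathrm{pad}$ be a computable
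injection with $\mu_{\mathrm{pad}(e,c)}=\mu_e$. Let $e(x)$ be the least $e<|x|$ with
$x\in W_e$, or $|x|$ if there is none, and put
\[
\LL(x)=\mathrm{pad}\big(e(x),\ \#\{m<|x|\mid e(x\restr m)<e(x)\}\big).
\]
If $e^*$ is least with $X\in P_{e^*}$ then $\liminf_n e(X\restr n)=e^*$. On the prefixes
$x$ of $X$ with $e(x)=e^*$ the counter is eventually constant. For each $e>e^*$ it takes
each value only finitely often on the prefixes with $e(x)=e$. So exactly one number is
output infinitely often, and it is an index of $\mu_{e^*}$.

For the converse we combine Baire category with measures that are sparse in the manner of
\cite{BS}. Let $\LL$ partially succeed on all computable continuous measures from
$\KR$-data. Since $\KR_\lambda$ is comeager, there are a total $\mu_j$ and a string $z$
such that the set $P$ of reals on which $\LL$ outputs $j$ infinitely often is dense in
$[z]$. For $n\geq|z|$ let $g(n)$ be the least $m$ such that every extension of $z$ of
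length $n$ has an extension $y$ with $n<|y|\leq m$ and $\LL(y)=j$. Then $g\leq_T\LL$, and
it suffices to show that $g\circ g$ dominates all computable functions.

Otherwise there is an increasing computable $h$ with $h(n)>n$ such that
$g(g(n))\leq h(n)$ for infinitely many $n$. Put $n_0=|z|$ and $n_{i+1}=h(n_i)+1$. If $n$ is
such a number and $[n,g(n))$ contains some $n_i$, then $g(g(n))\leq h(n_i)<n_{i+1}$, so
$[g(n),g(g(n)))$ contains none. Hence
\begin{equation}\label{gaps}
\text{for infinitely many $m$ the interval $[m,g(m))$ contains no $n_i$.}
\end{equation}
Let $\xi=\mu_j+\lambda$, and for each string $x$ compute a bit $b(x)$ with
$\xi(x\,b(x))<\frac23\xi(x)$. The class
\[
\CC=\{X\in[z]\mid X(n_i)=b(X\restr n_i)\text{ for all }i\}
\]
is $\Pi^0_1$ and $\mu_j$-null. Tossing a fair coin for each of the remaining bits defines
a computable continuous measure $\nu$ with support $\CC$, and $\KR_\nu$ is comeager in
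$\CC$. By \eqref{gaps}, for each $r$ the members of $\CC$ on which $\LL$ outputs $j$ after
length $r$ form a dense open subset of $\CC$. So there is $X\in\CC\cap P\cap\KR_\nu$. Since
$X\notin\KR_{\mu_j}$, the learner fails on $\nu$, a contradiction.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:complete} and \ref{thm:two} (harder)}
\label{sec:hard}

A partial learner assigns to each index the $G_\delta$ set of reals on which that index is
output infinitely often. We defeat all such assignments at once by embedding a
combinatorial problem into the random reals. For $f\in\Nat^\Nat$ let
\[
\Inf(f)=\{k\mid f(s)=k\text{ for infinitely many }s\}.
\]
We read $f$ as a list of requests, where request $k$ asks for one more block of evidence
against $\mu_0,\dots,\mu_k$. We build a real that meets these requests, so that
$k\in\Inf(f)$ rules out all of these measures. The difficulty is to keep this real random
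for some other computable measure:
\begin{equation}\label{idea}
\parbox{12.5cm}{the data must announce each block of evidence, so that a computable
measure can expect it, yet no betting strategy may profit from the infinitely many
announcements.}
\end{equation}
An announcement will be a block that equals the output of a slow computation. Such a block
can be recognized afterwards, although it could not be predicted. We state the embedding
and derive Theorems~\ref{thm:main} and~\ref{thm:complete} in Section~\ref{sec:embed},
define the announcements in Section~\ref{sec:signals}, and give the construction in
Section~\ref{sec:constr}. Section~\ref{sec:two} adapts it to two measures.

\subsection{The embedding lemma}\label{sec:embed}

\begin{lem}[Embedding]\label{lem:embed}
There is a continuous map $\Phi:\Nat^\Nat\to2^\omega$ such that for all $f$:
\begin{itemize}
\item[\textup{(a)}] if $\Inf(f)$ is finite then $\Phi(f)\in\PCR_\nu$ for some $\nu\in\EE$;
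\item[\textup{(b)}] if $k\in\Inf(f)$, $j\leq k$ and $\mu_j$ is total, then
$\Phi(f)\notin\SR_{\mu_j}$.
\end{itemize}
\end{lem}

The combinatorial fact that we transfer along $\Phi$ is the following.

\begin{lem}\label{lem:comb}
Let $P_0,P_1,\dots$ be $G_\delta$ subsets of $\Nat^\Nat$ which cover
$\{f\mid\Inf(f)=\emptyset\}$. There is an $i$ such that, for all sufficiently large $k$,
some $f\in P_i$ has $\Inf(f)=\{k\}$.
\end{lem}
\begin{proof}
For a finite sequence $\alpha$ and a number $m$, let $B(\alpha,m)$ be the set of $f$
extending $\alpha$ with $\Inf(f)=\emptyset$ and $f(s)\geq m$ for all $s\geq|\alpha|$. Say
that $(\beta,m')$ \emph{refines} $(\alpha,m)$ if $m'\geq m$ and $\beta$ extends $\alpha$ by
entries that are at least $m$. In this case $B(\beta,m')\subseteq B(\alpha,m)$.

Suppose that for every $i$, every pair has a refinement whose set $B$ is disjoint from
$P_i$. Take successive refinements $(\alpha_i,m_i)$ with
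$B(\alpha_i,m_i)\cap P_i=\emptyset$, such that $|\alpha_i|$ and $m_i$ tend to infinity.
Then $\bigcup_i\alpha_i$ lies in every $B(\alpha_i,m_i)$, contrary to the hypothesis. So
there are $i$ and $(\alpha,m)$ such that $P_i$ meets $B(\beta,m')$ for every refinement
$(\beta,m')$ of $(\alpha,m)$.

Fix $k\geq m$ and write $P_i=\bigcap_rU_r$ with each $U_r$ open. Let $\beta_0=\alpha$.
Given $\beta_r$, choose a member of $P_i\cap B(\beta_r,k+r+1)$ and a prefix
$\gamma\succeq\beta_r$ of it, all of whose infinite extensions are in $U_r$. Let
$\beta_{r+1}$ be $\gamma$ followed by $k$. Then $f=\bigcup_r\beta_r$ is in $P_i$ and
$\Inf(f)=\{k\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove a more general statement:
\begin{equation}\label{general}
\parbox{12.5cm}{there are no $G_\delta$ sets $G_i\subseteq2^\omega$ and total measures
$\mu_{j_i}$ such that every $X\in\bigcup_{\nu\in\EE}\PCR_\nu$ lies in some $G_i$, and is
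Schnorr random for $\mu_{j_i}$ whenever it lies in $G_i$.}
\end{equation}
Given such sets, Lemma~\ref{lem:embed}(a) allows us to apply Lemma~\ref{lem:comb} to
$P_i=\Phi^{-1}(G_i)$. We obtain $i$, some $k\geq j_i$ and $f\in P_i$ with $\Inf(f)=\{k\}$.
By Lemma~\ref{lem:embed}(a) and our assumption, $\Phi(f)$ is Schnorr random for
$\mu_{j_i}$. This contradicts Lemma~\ref{lem:embed}(b), so \eqref{general} holds.

A learner as in the theorem would contradict \eqref{general}: for each total $\mu_j$, take
the set of reals on which it outputs $j$ infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
The upper bound follows from \eqref{pi3}. By Lemma~\ref{lem:embed}, $\Phi$ reduces
$\{f\mid\Inf(f)\text{ is finite}\}$ to each of the three sets. We recall the standard
argument that this set is $\boldsymbol{\Sigma}^0_4$-hard.

Write a given $\boldsymbol{\Sigma}^0_4$ set $Q\subseteq2^\omega$ as an increasing union of
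$\boldsymbol{\Pi}^0_3$ sets $Q_e$. The complement of $Q_e$ is a countable union of
$G_\delta$ sets. These can be made disjoint, because every $F_\sigma$ set is a countable
disjoint union of differences of closed sets. List the resulting sets, for all $e$
together, as $G_0,G_1,\dots$. Then $Y\in Q$ if and only if $Y\in G_k$ for only finitely
many $k$. Choose sets $W_k$ such that $Y\in G_k$ exactly when infinitely many prefixes of
$Y$ are in $W_k$. Let $f_Y(\pair{k,n})$ be $k+1$ if $Y\restr n\in W_k$, and $0$ otherwise.
The map $Y\mapsto f_Y$ is continuous, and $Y\in Q$ if and only if $\Inf(f_Y)$ is finite.
\end{proof}

\subsection{Signals and marks}\label{sec:signals}

We now define the announcements of \eqref{idea}. Let $(\varphi_p)$ be a standard numbering
of the partial computable functions on strings.

\begin{defi}[Signals and marked nodes]\label{def:signal}
Let $c=\pair{k,p}$, let $\sigma$ be a node of height $2c$ and let $a$ be a block of level
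$2c$. The node $\sigma a$ is a \emph{$k$-signal} if $\varphi_p(\sigma)$ halts with output
$a$. If this takes exactly $t$ steps, the \emph{date} of the signal is $d=\pair{c,t}$, and
every node of height $2d+1$ that extends $\sigma a$ is \emph{$k$-marked}.
\end{defi}

The $k$-signals are uniformly c.e. At a node of even height at most one block produces a
signal, and at a node of odd height none does. Marked nodes have odd height. This height
determines $d,c,t,k,p$, so it is decidable whether a node is $k$-marked, and this holds for
at most one $k$. Along any real, the $k$-signals and the $k$-marked nodes are in
one-to-one correspondence.

We say that a measure $\nu$ is \emph{uniform at} a node $\sigma$ if
$\nu(\sigma a)=2^{-|a|}\nu(\sigma)$ for all blocks $a$ that can follow $\sigma$.

\begin{lem}\label{lem:same}
Let $\nu$ be an exact measure which is uniform at all nodes of even height. Suppose that
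$\nu$ is uniform at almost all $X[n]$ whenever $X$ has only finitely many signals as
prefixes. Then $\nu\in\EE$.
\end{lem}
\begin{proof}
The classes $\{X\mid X[2c+1]\text{ is a signal}\}$ are uniformly $\Sigma^0_1$ and have
measure at most $2^{-4c-4}$ under both $\lambda$ and $\nu$. So any
$X\in\MLR_\lambda\cup\MLR_\nu$ has finitely many signals. Then
$\nu(X\restr n)/\lambda(X\restr n)$ is eventually a positive constant, and by the
Levin--Schnorr theorem $X$ is Martin-L\"of random for both measures.
\end{proof}

We also need to turn strategies against such a measure into strategies against $\lambda$.
Let $D=\rho/\nu$, where $\rho$ is a predictor and $\nu$ is exact, and let $S$ be a
decidable set of strings. Define $D^S$ on the domain of $\rho$, with value $1$ on the empty
string, by
\[
D^S(xi)=\begin{cases}D^S(x)&\text{if }x\in S,\\
D^S(x)\cdot D(xi)/D(x)&\text{otherwise.}\end{cases}
\]
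We say that $D^S$ is obtained from $D$ by \emph{skipping} the bits that follow the strings
in $S$. If $\nu(x0)=\nu(x1)$ for all $x\notin S$, then $D^S$ is a partial martingale. The
ratio $D/D^S$ is the product of the factors by which $D$ changes on the skipped segments.
Since $\rho(xw)\leq\rho(x)$, the factor for a segment $w$ after $x$ satisfies
\begin{equation}\label{skip}
D(xw)/D(x)\leq\nu(x)/\nu(xw).
\end{equation}

\subsection{Proof of Lemma \ref{lem:embed}}\label{sec:constr}

Let $\xi_k$ be the sum of $\lambda$ and the total measures among $\mu_0,\dots,\mu_k$. This
is a computable finite measure. By Lemma~\ref{lem:cheap}, for each $k$ and each martingale
$N$ we can fix a total computable function $\pi_{k,N}$ which maps each node $\tau$ of
height $n$ to a block $a$ of level $n$ such that
\begin{equation}\label{pattern}
\xi_k(\tau a)<2^{-n}\xi_k(\tau),\quad\text{and $a$ is cheap for $N$ at $\tau$ if }
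N(\tau)\leq1.
\end{equation}
(If $N(\tau)>1$, apply the lemma to the zero martingale.) These are the blocks of evidence.
No uniformity in $k$ is claimed, and the construction below is not effective.

Given $f$, we build $X=\Phi(f)$ by extending a current node $\sigma$, initially empty. For
each $e$ we define a martingale $N_e$ which deals with $M_e$, and which may be replaced
finitely often. In terms of the current martingales we write
\[
N_{<k}=\sum_{e<k}N_e\qquad\text{and}\qquad\pi_k=\pi_{k,N_{<k}}.
\]
We intend to follow $k$-marked nodes by the blocks given by $\pi_k$. These blocks are cheap
for $N_{<k}$, and the martingales $N_e$ with $e\geq k$ will not bet on them.

If $M_e$ can be made undefined along $X$, we want to do so. This may create signals that
were not requested, which we control by the following sets. For $e\leq s$ let
\[
F_e[s]=\{k\leq e\mid f(t)\neq k\text{ for all }t\in[e,s]\}.
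\]
An action for $e$ at stage $s$ is forbidden to create a $k$-signal with $k\in F_e[s]$.
Note that $F_e[s]$ can only shrink as $s$ grows, that $F_e[s]\subseteq F_{e'}[s]$ for
$e\leq e'\leq s$, and that $f(s)\notin F_e[s]$.

\emph{Construction of $\Phi(f)$.} At the start of stage $s$ the martingales
$N_0,\dots,N_{s-1}$ are defined. The stage has two parts.

\emph{Part 1.} Let $r$ be the least $e<s$ with $F_e[s]\neq F_e[s-1]$, or $r=s$ if there is
none. Discard all $N_e$ with $e\geq r$. Then \emph{reset} each of $e=r,\dots,s$ in turn, as
follows. Let $T_e$ be the set of nodes that can be reached from the current node $\sigma$ by
zero or more steps $\eta\mapsto\eta a$ such that
\begin{itemize}
\item[(i)] $\eta a$ is safe for $N_{<e}$;
\item[(ii)] $\eta a$ is not a $k$-signal for any $k\in F_e[s]$;
\item[(iii)] if $\eta$ is $k$-marked for some $k\leq e$, then $a=\pi_k(\eta)$.
\end{itemize}
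This is a co-c.e.\ tree above $\sigma$. Apply the first case that holds.
\begin{itemize}
\item If $M_e(\sigma)$ is undefined, put $N_e=0$.
\item If $M_e(\tau)$ is undefined for some $\tau\in T_e$, make $\tau$ the current node and
put $N_e=0$. We say that $e$ \emph{jumps}.
\item Otherwise, by Lemma~\ref{lem:total} take a positive martingale that agrees with $M_e$
on $T_e$, and skip all blocks that follow a $k$-marked node with $k\leq e$. Let $N_e$ be a
positive rational multiple of the result, so small that $\sigma$ is safe for $N_{<e+1}$.
\end{itemize}

\emph{Part 2.} Let $N=N_{<s+1}$. An \emph{ordinary step} appends $\pi_k(\sigma)$ to the
current node $\sigma$ if $\sigma$ is $k$-marked for some $k\leq s$. Otherwise it appends a
block which is cheap for $N$ and does not produce a signal. Let $p$ be an index of the
function that maps each node $\tau$ to the least block $a$ with $N(\tau a)\leq N(\tau)$. By
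padding, choose $p$ so that $2\pair{f(s),p}$ is at least the current height. Take ordinary
steps until the height is $2\pair{f(s),p}$, and then append $\varphi_p(\sigma)$. This
creates an $f(s)$-signal and ends the stage.

\begin{lem}
The current node is always safe for the sum of the current martingales, and the
construction defines a continuous map $\Phi$.
\end{lem}
\begin{proof}
Safety holds initially. It is preserved when martingales are discarded, by (i) during a
jump, and by the choice of $N_e$ in the third case. In Part 2, suppose that $\sigma$ is
$k$-marked with $k\leq s$. Then $\pi_k(\sigma)$ is cheap for $N_{<k}$ by \eqref{pattern},
and $N_k,\dots,N_s$ do not change on this block. So it is cheap for $N$, and it produces no
signal as $\sigma$ has odd height. The other ordinary steps are possible, because there are
at least two cheap blocks and at most one produces a signal. The last step does not
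increase $N$.

We make all choices according to fixed well-orderings. Then the node at the end of stage
$s$ depends only on $f(0),\dots,f(s)$, and its height exceeds $s$.
\end{proof}

After stage $e$, the number $e$ is reset only when one of $F_0,\dots,F_e$ shrinks. So it is
reset finitely often, and $N_e,T_e,\pi_e$ reach final values, to which this notation refers
from now on. Also $e$ jumps at most once, since afterwards $M_e$ is undefined on the
current node.

\begin{lem}\label{lem:stay}
For each $e$ and almost all $n$ we have $X[n]\in T_e$ and $N_e(X[n])<1$. In particular,
almost all $k$-marked prefixes $\tau$ of $X$ are followed by $\pi_k(\tau)$.
\end{lem}
\begin{proof}
At the end of the last reset of $e$ the current node is in $T_e$. After that no $e'\leq e$
is reset, so $N_0,\dots,N_e$, the functions $\pi_0,\dots,\pi_e$ and the set $F_e$ do not
change. Each later step belongs to a jump of some $e'>e$ or to Part 2 of a stage $s\geq e$.

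A step of the first kind satisfies (i)--(iii) for $e'$. These imply (i)--(iii) for $e$, as
$N_{<e+1}\leq N_{<e'}$ and $F_e[s]\subseteq F_{e'}[s]$. A step of the second kind satisfies
(i) by the previous lemma. It satisfies (ii) because $f(s)\notin F_e[s]$. It satisfies (iii)
because ordinary steps do, and the last step starts at an even height. In both cases the
new node is safe for $N_{<e+1}$. The final statement is (iii) for $e=k$.
\end{proof}

\begin{lem}\label{lem:marks}
The real $X$ has infinitely many $k$-marked prefixes if and only if $k\in\Inf(f)$.
\end{lem}
\begin{proof}
It suffices to count the $k$-signals. Part 2 of stage $s$ creates one exactly when
$f(s)=k$. If $k\notin\Inf(f)$, choose $t_0\geq k$ with $f(t)\neq k$ for all $t\geq t_0$.
Then $k\in F_e[s]$ whenever $t_0\leq e\leq s$. So $k$-signals arise only from Part 2 of the
stages below $t_0$ and from the finitely many jumps of numbers below $t_0$.
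\end{proof}

We can now verify clause (b) of Lemma~\ref{lem:embed}. Let $k\in\Inf(f)$, and let $V_n$ be
the union of the sets $[\tau\,\pi_k(\tau)]$ over all nodes $\tau$ of height $n$. By
\eqref{pattern} we have $\xi_k(V_n)\leq(k+2)2^{-n}$. So a tail of $(V_n)$ is a clopen
$\mu_j$-test for each total $\mu_j$ with $j\leq k$. By Lemmas~\ref{lem:stay}
and~\ref{lem:marks}, $X\in V_n$ for infinitely many $n$.

It remains to verify clause (a). Suppose that all members of $\Inf(f)$ are below $\ell$.
Call a node \emph{special} if it is $k$-marked for some $k<\ell$. Let $\nu$ be uniform at
all nodes that are not special. At a special $k$-marked node $\tau$ of height $n$, let
$\nu$ choose the block $\pi_k(\tau)$ with probability $1-2^{-n}$, and a uniformly
distributed block otherwise. Only finitely many of the functions $\pi_k$ are involved, so
$\nu$ is exact. By Lemma~\ref{lem:same} it belongs to $\EE$.

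Assume that $X\notin\PCR_\nu$. By Lemma~\ref{lem:save} there is a predictor $\rho$ such
that $D=\rho/\nu$ tends to infinity along $X$. Skipping the blocks that follow special nodes
turns $D$ into a partial martingale, which is $M_e$ for some $e\geq\ell$. By
Lemma~\ref{lem:stay} and \eqref{skip}, for almost all special $X[n]$ we have
$D(X[n+1])/D(X[n])\leq(1-2^{-n})^{-1}$. The product of these bounds converges, so
$M_e(X[n])\to\infty$.

Since $M_e$ is defined along $X$, the third case applied at the last reset of $e$. We claim
that for almost all $n$,
\[
\frac{N_e(X[n+1])}{N_e(X[n])}=\frac{M_e(X[n+1])}{M_e(X[n])}.
\]
If $X[n]$ is special, both sides equal $1$. By Lemma~\ref{lem:marks}, only finitely many
$X[n]$ are $k$-marked with $\ell\leq k\leq e$. For the remaining $n$ the equation holds by
the definition of $N_e$ as soon as $X[n]$ and $X[n+1]$ are in $T_e$. Hence
$N_e(X[n])\to\infty$, which contradicts Lemma~\ref{lem:stay}. This completes the proof of
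Lemma~\ref{lem:embed}.

\subsection{Proof of Theorem \ref{thm:two} about two measures}\label{sec:two}

Here the two measures must be fixed in advance, so the evidence will always be a run of
zeros. A request now determines how long we wait between a signal and its run. A Schnorr
test can use the runs if these delays have a computable bound, and we show that it cannot
if they outgrow all computable bounds.

Let $(\psi_i)$ be a standard numbering of the partial computable functions on $\Nat$, and
let $u_i(d)$ be the running time of $\psi_i(d)$. Consider a $(2i+b)$-signal with date $d$,
where $b\in\{0,1\}$. If $u_i(d)$ is finite, we call each node of height
$2\pair{d,u_i(d)}+1$ that extends this signal a \emph{$(b,d)$-node}. The first $d$ bits of
the block that follows such a node are \emph{reserved}. These notions are decidable, and
the height of a $(b,d)$-node determines $b$ and $d$.

Define $\nu_b$ as follows. After a $(b,d)$-node of height $n$, the reserved bits are set to
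$0^d$ with probability $1-2^{-n}$ and are uniformly distributed otherwise. All other bits
are fair. Then $\nu_b$ is exact, and $\nu_b\in\EE$ by Lemma~\ref{lem:same}.

\begin{lem}\label{lem:two}
There is a continuous map $\Psi:\Nat^\Nat\to2^\omega$ such that for all $f$ and
$b\in\{0,1\}$, we have $\Psi(f)\in\SR_{\nu_{1-b}}$ if and only if $\Inf(f)$ contains no
number of the form $2i+b$.
\end{lem}
\begin{proof}
Let $(H_s)$ list the martingales that do not bet on reserved bits. For each $i$ fix $q(i)$
such that $u_{q(i)}$ is total and bounds every total function among $\psi_0,\dots,\psi_i$.
We keep a current node $\sigma$ which is safe for a current martingale $N$, starting with
the empty node and $N=0$. At stage $s$, where $f(s)=2i+b$, we do the following.
\begin{itemize}
\item Add to $N$ a positive rational multiple of $H_s$, so small that $\sigma$ stays safe.
\item Create a $(2q(i)+b)$-signal as in Part 2 of Section~\ref{sec:constr}, reaching the
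required height by cheap blocks that produce no signals. Let $d_s$ be its date.
\item Append cheap blocks that produce no signals until the height is
$n_s=2\pair{d_s,u_{q(i)}(d_s)}+1$.
\item Append a block which begins with $0^{d_s}$ and does not increase $N$. It exists
because $N$ does not bet on reserved bits.
\end{itemize}
With choices fixed as before, the resulting real $X=\Psi(f)$ depends continuously on $f$.
Each $H_s$ is bounded on the nodes $X[n]$. There is exactly one signal per stage, so the
reserved bits of $X$ are exactly the runs $0^{d_s}$. The signal of stage $s+1$ extends a
node of even height $2c>n_s>2d_s$ by one block, so $d_{s+1}\geq c>d_s$.

Fix $b$ and write $\nu=\nu_{1-b}$. First let $2i+b\in\Inf(f)$. For $d$ of the form
$\pair{\pair{2q(i)+b,p},t}$, let $V_d$ be the set of reals whose block of level
$2\pair{d,u_{q(i)}(d)}+1$ begins with $0^d$. For other $d$ let $V_d=\emptyset$. The measure
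$\nu$ is uniform at all nodes of these heights, so $(V_d)$ is a clopen $\nu$-test. Since
$X\in V_{d_s}$ whenever $f(s)=2i+b$, we get $X\notin\SR_\nu$.

Now assume that $\Inf(f)$ contains no number $2i+b$, and let $(V_m)$ be any clopen
$\nu$-test. Choose an increasing computable $r$ such that membership in $V_m$ depends only
on the node of height $r(m)$. The finite measure $\sum_m2^{m/2}\nu(\,\cdot\cap V_m)$ is
computable, so it is bounded by a multiple of a total predictor $\rho$. Hence, with
$D=\rho/\nu$, there is $\delta>0$ such that
\begin{equation}\label{fast}
X\in V_m\quad\text{implies}\quad D(X[r(m)])\geq\delta\,2^{m/2}.
\end{equation}
Skipping all reserved bits turns $D$ into one of the martingales $H_s$, which is bounded on
the nodes of $X$. By \eqref{skip}, the run of stage $s$ multiplies $D$ by at most $2^{d_s}$
if $f(s)\equiv b\pmod 2$, and by at most $(1-2^{-n_s})^{-1}$ otherwise. Therefore
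\[
\log_2D(X[r(m)])\leq O(1)+\sum\{d_s\mid f(s)\equiv b\ (\mathrm{mod}\ 2)\text{ and }
n_s<r(m)\}.
\]
Let $i_0$ be an index of the function $d\mapsto r(d^3)$. By our assumption, all but finitely
many $s$ with $f(s)\equiv b\pmod2$ have $f(s)=2i+b$ for some $i\geq i_0$. For these $s$ we
have $n_s>u_{q(i)}(d_s)\geq r(d_s^3)$, so $n_s<r(m)$ implies $d_s<m^{1/3}$. As the $d_s$
are distinct, the sum is at most $m^{2/3}+O(1)$. By \eqref{fast}, $X$ lies in only finitely
many $V_m$. Hence $X\in\SR_\nu$.
\end{proof}

Suppose that $\LL$ is a learner as in Theorem~\ref{thm:two}. Let $P_j$ be the set of $f$
such that $\LL$ outputs $j$ infinitely often on $\Psi(f)$. These $G_\delta$ sets cover
$\{f\mid\Inf(f)=\emptyset\}$. Take $j$ as in Lemma~\ref{lem:comb}, and let $b$ be such that
$\mu_j=\nu_{1-b}$. For large $i$ there is $f\in P_j$ with $\Inf(f)=\{2i+b\}$. By
Lemma~\ref{lem:two}, $\Psi(f)$ is Schnorr random for $\nu_b$ but not for $\mu_j$. So $\LL$
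fails on $\nu_b$, and the theorem follows.

\section{Concluding remarks and open questions}\label{sec:end}

Theorem~\ref{thm:main} shows that oracles cannot make up for a weaker randomness notion.
Additional limits can, and our proof determines how many are needed.

\begin{thm}
Let $\R\in\{\PCR,\CR,\SR\}$. There is a computable function $L$ such that, whenever $X$ is
$\R$-random for some computable measure, $\lim_l\lim_m\lim_nL(l,m,X\restr n)$ is an index
of such a measure. No function, computable or not, achieves this with two nested limits.
\end{thm}
\begin{proof}
By \eqref{pi3} and the uniform limit lemma, the truth value of `$\mu_e$ is total and
$X\in\R_{\mu_e}$' equals $\lim_l\lim_m\lim_n\chi(e,l,m,X\restr n)$ for a computable
binary function $\chi$. Let $L(l,m,x)$ be the least $e\leq l$ with $\chi(e,l,m,x)=1$, or
$l$ if there is none. Conversely, suppose that $\lim_m\lim_nL(m,X\restr n)$ always gives a
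correct index. For each total $\mu_j$ and each $m_0$ consider the $G_\delta$ set
\[
\{X\mid\text{for all }m\geq m_0\text{ there are infinitely many $n$ with }
L(m,X\restr n)=j\}.
\]
These sets contradict \eqref{general}.
\end{proof}

The class $\EE$ in Theorem~\ref{thm:main} cannot be replaced by a uniformly computable
class $\{\zeta_i\mid i\in\Nat\}$, since the mixture $\zeta=\sum_i2^{-i-1}\zeta_i$ is then
always a correct answer. From computably random data one can even EX-learn such a class
with answers inside the class, by the method of \cite{VC}. Take a total predictor $\rho$
with $\zeta=O(\rho)$, and name $\zeta_i$ for the least $\pair{i,c}$ such that the statement
`$\rho\leq c\,\zeta_i$ along $X$' has not yet been refuted. If $X\in\CR_{\zeta_k}$, this
converges to some $i$ with $\zeta_k=O(\zeta_i)$ along $X$, so $X\in\CR_{\zeta_i}$. Thus
Theorem~\ref{thm:two} has no analogue for computable randomness.

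We leave two questions open. By Theorem~\ref{thm:kurtz}, every high oracle partially learns
the computable measures from $\CR$-data or $\SR$-data if only $\KR$-fit is required. Is
highness necessary in these mixed cases? Also, our construction relies on strategies that
read the data in order. Does Theorem~\ref{thm:main} remain true for data that are random
with respect to non-monotonic strategies, in the sense of Kolmogorov and Loveland?

\end{document}
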